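# The limits of marginalization for rare event simulation in switching diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the mode of a switching diffusion by its Wonham filter is known not to increase the asymptotic variance of multilevel splitting with multinomial resampling. For bounded coefficients, fixed levels and exact simulation, we determine how much can be gained and how much can be lost. Let $p$ be the hitting probability, $T$ the horizon, $\beta$ the largest difference between the drifts of two modes, and $\Phi$ the standard normal distribution function. The number of particles needed for unit relative variance changes by a factor of order at most $\Phi(\Phi^{-1}(p)+\beta\sqrt T)/p$, and two-mode examples achieve this gain up to logarithmic factors. Marginalization can also raise this number, from order $\log(1/p)$ to $p^{-1/3+o(1)}$. With $p^{-o(1)}$ levels the exponent $1/3$ is optimal, and we find all pairs of exponents that the two algorithms can have.

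## 1 Introduction

Safety studies often ask for the probability that a system with several operating modes leaves its safe region within a given time. A standard model is the switching diffusion $(X(t),\theta(t))\in\mathbb R^d\times\{1,\dots,m\}$, the strong Markov process given by

$$dX(t)=b_{\theta(t)}(X(t))\,dt+dW(t),\tag{1.1}$$

$$P[\theta(t+h)=j\mid X(t)=x,\ \theta(t)=i]=\delta_{ij}+\lambda_{ij}(x)h+o(h),\tag{1.2}$$

with an arbitrary initial law. Here $W$ is a Wiener process, and the drifts $b_i$ and rates $\lambda_{ij}$ are bounded and measurable. We wish to estimate the probability $p>0$ that $X$ enters a closed set $B$ by time $T$.

Multilevel splitting [3] drives $N$ particles through $n$ nested levels, and replaces those that fail by copies of those that succeed. The classical algorithm samples $(X,\theta)$, which is troublesome when an important mode is rare [8]. Goswami and Le Gland [7] proposed to sample $(X,\pi)$ instead, where the Wonham filter $\pi(t)$ is the conditional law of $\theta(t)$ given the past of $X$. They proved that the asymptotic variances of the marginalized and classical algorithms satisfy $\bar V_n\le V_n$, and obtained the same ordering for a second resampling scheme. Since the filter costs extra work, they asked how the size of the reduction depends on the model.

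Orderings of asymptotic variances under marginalization go back to Chopin [5], and Bon and Lee [1] give a general theory. These results concern the limit $N\to\infty$ for a fixed model. For finite $N$ there is no direct Rao–Blackwell argument; see [12, Section 5]. Cérou, Del Moral and Guyader [2] found the exact second moment for finite $N$ (see also [10]) and bounded it under regularity conditions. Without such conditions, Golowich et al. [6, Appendix C.3] observed that bounded $\chi^2$-divergences at each step need not control the variance of a particle estimate. For adaptive splitting, Cérou, Martel and Rousset [4] computed the small noise exponent of the asymptotic variance, and stressed that they let $N\to\infty$ first.

We give sharp limits on the effect of marginalization in both directions. Let $N_*$ and $\bar N_*$ be the least numbers $N\ge n+1$ of particles for which the classical and marginalized estimators have variance at most $p^2$.

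The first result answers the question of [7] in the worst case. Put

$$\beta=\sup_x\max_{i,j}|b_i(x)-b_j(x)|,\qquad G=\frac{\Phi\big(\Phi^{-1}(p)+\beta\sqrt T\big)}{p}.\tag{1.3}$$

Under multinomial resampling we prove $V_n+n+1\le G(\bar V_n+n+1)$ and $N_*\le 12G\bar N_*$, whatever the rates, the levels and the number of modes. Two-mode examples attain both bounds up to a factor of order $\log^2(1/p)$.

The second result is that the ordering of [7] fails for finite $N$, by an amount that can be identified exactly on the exponential scale. Suppose that $n=p^{-o(1)}$, $N_*=p^{-\alpha+o(1)}$ and $\bar N_*=p^{-\bar\alpha+o(1)}$ along a sequence of problems with $p\to0$. Then the possible exponents are precisely

$$0\le\alpha\le1,\qquad 0\le\bar\alpha\le\max\Big\{\alpha,\frac{1+\alpha}{3}\Big\}.\tag{1.4}$$

This holds for every exchangeable resampling scheme whose offspring variance is at most that of multinomial resampling. All these pairs occur in dimension one, with four modes and drifts bounded by $6$.

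Section 2 describes the particle systems and bounds their second moments. Section 3 proves the bound on the gain and its sharpness. Section 4 proves the cube root bound behind (1.4), and Section 5 constructs the examples that fill the region. Section 6 concludes with the two extreme cases.

## 2 Multilevel Splitting and Its Second Moment

Let $n\ge1$ and let $B=B_n\subset\dots\subset B_0=\mathbb R^d$ be closed sets. Let $T_k$ be the hitting time of $B_k$ by $X$, and put

$$S_k=T_k\wedge T,\qquad A_k=\{T_k\le T\},\qquad a_k=P(A_k).$$

Thus $a_0=1$ and $a_n=p$. We let $A_{-1}$ be the sure event and $a_{-1}=1$.

Let $\mathcal G_k$ be generated by $(X,\theta)$ up to time $S_k$, and $\bar{\mathcal G}_k$ by $X$ alone up to time $S_k$. For $0\le k\le l\le n$ define

$$h_{k,l}=P(A_l\mid\mathcal G_k),\qquad \bar h_{k,l}=P(A_l\mid\bar{\mathcal G}_k).$$

We regard a classical particle of generation $k$ as a copy of the history $\mathcal G_k$. Generation $0$ consists of $N\ge2$ independent particles. The *survivors* of generation $k$ are the particles for which $A_k$ occurs, and $R_k$ is their number. If $R_k=0$, the algorithm stops and returns $0$. Otherwise the survivors produce $N$ offspring in total, and these extend their parents' histories independently, according to the conditional law given $\mathcal G_k$. The estimator and its relative variance are

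$$Z=\prod_{k=0}^n\frac{R_k}{N},\qquad \rho(N)=\frac{\operatorname{Var}Z}{p^2},$$

and $N_*=\min\{N\ge n+1:\rho(N)\le1\}$.

The conditional law of the future of $X$ given $\bar{\mathcal G}_k$ is determined by $X(S_k)$ and $\pi(S_k)$. So the algorithm of [7], simulated exactly, is the same procedure with $\bar{\mathcal G}_k$ in place of $\mathcal G_k$. A bar always indicates this replacement. Statements in Sections 2 and 4 about a single algorithm hold for both, with the same proofs.

We call a resampling scheme *admissible* if the offspring numbers $\nu_1,\dots,\nu_R$ of $R$ survivors have, given the past, an exchangeable law depending only on $N$ and $R$, with

$$\sum_i\nu_i=N,\qquad \operatorname{Var}\nu_1\le\frac NR\Big(1-\frac1R\Big).\tag{2.1}$$

Multinomial resampling gives equality. Residual resampling is admissible, and so is the scheme that keeps each survivor and redraws only the failed particles (compare [7, Remark 5.4]). An admissible scheme is fixed throughout.

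For $K=\{k_1<\dots<k_r\}\subset\{0,\dots,n\}$, with $k_{r+1}=n+1$, define

$$H_K=\prod_{j=1}^r h_{k_j,\,k_{j+1}-1},\qquad \mu_K=\frac{a_{k_1-1}}{p^2}\,E[I_{A_n}H_K],\tag{2.2}$$

and let $\mu_\emptyset=1$. We write

$$\mu_k=\mu_{\{k\}}=a_{k-1}E[h_{k,n}^2]/p^2,\qquad U=\max_k\mu_k.$$

The asymptotic variance under multinomial resampling [7, Theorem 5.2] is $V_n=\sum_{k=0}^n(\mu_k-1)$.

The Cauchy–Schwarz inequality and $h_{k,n}\le I_{A_k}$ give $a_{k-1}/a_k\le\mu_k\le1/p$, and Jensen's inequality gives $\bar\mu_k\le\mu_k$. Using also $y-1\ge\log y$, we get

$$1\le\bar U\le U\le1/p,\qquad \max\{U-1,\log(1/p)\}\le V_n\le(n+1)U.\tag{2.3}$$

The identity in part (i) below is the formula of [2]. We derive it together with the inequalities needed for other schemes.

**Lemma 2.1** *We have $EZ=p$, and the following hold.*

*(i) $\rho(N)\le\sum_{K\ne\emptyset}N^{-|K|}\mu_K$. Under multinomial resampling,*

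$$1+\rho(N)=\sum_KN^{-|K|}(1-1/N)^{n+1-|K|}\mu_K.$$

*(ii) If $N\ge n+1$, then $1+\rho(N)\ge U/(eN)$. In particular $N_*\ge U/(2e)$.*

*(iii) If $N\ge n+1$ and $3\le l\le n$, then $1+\rho(N)\ge(1-a_1)\,\mu_{\{1,l\}}/(eN^2)$.*

**Proof.** Let $Y,Y'$ be bounded, nonnegative, $\mathcal G_k$-measurable variables that vanish outside $A_{k-1}$. Write $Y^i$ for the value of $Y$ on the $i$th particle of generation $k$. Write $\hat Y=E[Y\mid\mathcal G_{k-1}]$, where $\mathcal G_{-1}$ is trivial. Put

$$w_k=\frac1N\prod_{j<k}\frac{R_j}N,\qquad \Gamma_k(Y)=w_k\sum_iY^i,\qquad O_k(Y,Y')=w_k^2\sum_{i\ne j}Y^iY'^j,$$

all equal to zero after extinction. Then $Z=\Gamma_n(I_{A_n})$ and

$$\Gamma_k(Y)\Gamma_k(Y')=O_k(Y,Y')+w_k\Gamma_k(YY'),\qquad w_k=\Gamma_{k-1}(I_{A_{k-1}})/N,\tag{2.4}$$

with the convention that $\Gamma_{-1}$ is the identity on constants.

Let $k\ge1$. Condition on the $\sigma$-field $\mathcal H_{k-1}$ of generations $0,\dots,k-1$, and suppose $R=R_{k-1}\ge1$. Since $E\nu_i=N/R$ and $w_k=w_{k-1}R/N$,

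$$E[\Gamma_k(Y)\mid\mathcal H_{k-1}]=\Gamma_{k-1}(\hat Y),\qquad E[O_k(Y,Y')\mid\mathcal H_{k-1}]=w_{k-1}^2\sum_{i,j}c_{ij}\hat Y^i\hat Y'^j.\tag{2.5}$$

Here the sum is over survivors and $c_{ij}=(R/N)^2E[\nu_i\nu_j-\delta_{ij}\nu_i]$. For $i\ne j$, exchangeability gives $\operatorname{Cov}(\nu_i,\nu_j)=-\operatorname{Var}\nu_1/(R-1)$. Hence (2.1) implies

$$1-1/N\le c_{ij}\le1\quad(i\ne j),\qquad 1-R/N\le c_{ii}\le1.\tag{2.6}$$

Under multinomial resampling every $c_{ij}$ equals $1-1/N$. At generation $0$ we have $E\Gamma_0(Y)=EY$ and $EO_0(Y,Y')=(1-1/N)\,EY\,EY'$. The first identity in (2.5) now gives $E[Z\mid\mathcal H_k]=\Gamma_k(h_{k,n})$ and $EZ=p$.

(i) Let $\Sigma_k(Y,Y')=E[\Gamma_k(Y)\Gamma_k(Y')]$. By (2.4)–(2.6), for $0\le k\le n$,

$$\Sigma_k(Y,Y')\le\Sigma_{k-1}(\hat Y,\hat Y')+N^{-1}\Sigma_{k-1}\big(\widehat{YY'},I_{A_{k-1}}\big).$$

Under multinomial resampling, equality holds once the first term on the right is multiplied by $1-1/N$.

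Iterate downwards from $EZ^2=\Sigma_n(I_{A_n},I_{A_n})$, and let $K$ be the set of steps at which the second term is selected. On arrival at $k_j$ the two arguments are

$$E\Big[I_{A_n}\prod_{i>j}h_{k_i,k_{i+1}-1}\ \Big|\ \mathcal G_{k_j}\Big]\quad\text{and}\quad h_{k_j,k_{j+1}-1}.$$

At the end they are $E[I_{A_n}H_K]$ and $a_{k_1-1}$, whose product is $p^2\mu_K$.

(ii) By Jensen's inequality and (2.4), $EZ^2\ge E[w_k\Gamma_k(h_{k,n}^2)]$. For $k=0$ this equals $p^2\mu_0/N$. For $k\ge1$ it gives

$$EZ^2\ge N^{-1}EO_{k-1}\big(E[h_{k,n}^2\mid\mathcal G_{k-1}],\,I_{A_{k-1}}\big).\tag{2.7}$$

Keeping only the off-diagonal terms in (2.5), we have

$$EO_j(Y,Y')\ge(1-1/N)\,EO_{j-1}(\hat Y,\hat Y').\tag{2.8}$$

Thus $EZ^2\ge N^{-1}(1-1/N)^kp^2\mu_k$. Finally, $(1-1/N)^n\ge1/e$ for $N\ge n+1$.

(iii) Start from (2.7) with $k=l$, and use (2.8) to descend to $O_2$. At the next step keep only the diagonal terms in (2.5). With $D=h_{1,l-1}E[h_{l,n}^2\mid\mathcal G_1]$, this gives

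$$EZ^2\ge N^{-1}(1-1/N)^{l-3}\,E\Big[(1-R_1/N)\,w_1^2\sum_iD^i\Big].$$

Since $D$ vanishes outside $A_1$, the expression in square brackets equals $N^{-1}O_1(D,1-I_{A_1})$. Its mean is at least $N^{-1}(1-1/N)^2(1-a_1)ED$, and $ED=p^2\mu_{\{1,l\}}$. ∎

## 3 The Largest Possible Gain

Put $\kappa=\beta\sqrt T$ and $\psi(y)=\Phi(\Phi^{-1}(y)+\kappa)$ for $0\le y\le1$, so that $G=\psi(p)/p$. The derivative $\psi'(y)=\exp(-\kappa\Phi^{-1}(y)-\kappa^2/2)$ is positive and nonincreasing. Hence $\psi$ is increasing and concave, with $\psi(0)=0$, and

$$\psi(y)\le G\max\{y,p\}.\tag{3.1}$$

The next lemma rests on the Gaussian shift inequality [9], in a form that allows adapted shifts. A discrete time version of that form is known in differential privacy [14]. We include the short proof.

**Lemma 3.1** *For $k\le l$ we have $h_{k,l}\le\psi(\bar h_{k,l})$ and $\bar h_{k,l}\le\psi(h_{k,l})$ almost surely.*

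**Proof.** Fix $x$, and let $Q_i$ be the law of $X$ on $[0,T]$ when the process starts from $(x,i)$. By the innovations theorem [11, Chapter 7], under $Q_i$ the process $X$ is, in its own filtration, a Wiener process plus an adapted drift. This drift lies in the convex hull of $b_1(X(t)),\dots,b_m(X(t))$, a set of diameter at most $\beta$. Girsanov's theorem therefore gives

$$dQ_i/dQ_j=\exp\big(M_T-\tfrac12\langle M\rangle_T\big),$$

where $M$ is a continuous $Q_j$-martingale with $M_0=0$ and $\langle M\rangle_T\le\kappa^2$.

Work under $Q_j$. Take an independent standard normal variable $\xi$, and put $M'=M_T+(\kappa^2-\langle M\rangle_T)^{1/2}\xi$. Integrating out $\xi$ shows that $Ee^{\gamma M'}=e^{\gamma^2\kappa^2/2}$ for every real $\gamma$. So $M'$ is normal with mean $0$ and variance $\kappa^2$. The same integration shows that

$$Q_i(A)=E\big[I_A\,e^{M'-\kappa^2/2}\big]$$

for every set $A$ of paths. Among events of a given probability, the right side is largest for an upper level set of $M'$. Evaluating it there gives $Q_i(A)\le\psi(Q_j(A))$.

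Outside $A_k$, both $h_{k,l}$ and $\bar h_{k,l}$ vanish. On $A_k$, let $f_i$ be the probability of reaching $B_l$ within time $T-S_k$ from $(X(S_k),i)$. We have shown that $\max_if_i\le\psi(\min_if_i)$. By the strong Markov property, $h_{k,l}$ is one of the $f_i$ and $\bar h_{k,l}$ is a convex combination of them. ∎

**Theorem 3.2** *Under multinomial resampling, for every model (1.1)–(1.2) and every choice of levels,*

$$V_n+n+1\le G\,(\bar V_n+n+1)\qquad\text{and}\qquad \frac1{12G}\le\frac{\bar N_*}{N_*}\le12G.$$

**Proof.** Let $y=E[\bar h_{k,n}\mid A_n]=E[\bar h_{k,n}^2]/p$, so that $y\ge p$. By Lemma 3.1, Jensen's inequality and (3.1),

$$E[h_{k,n}^2]=p\,E[h_{k,n}\mid A_n]\le p\,\psi(y)\le Gpy=G\,E[\bar h_{k,n}^2].$$

Thus $\mu_k\le G\bar\mu_k$, and summing over $k$ proves the first claim.

For $K\ne\emptyset$, Lemma 3.1 and (3.1) give

$$H_K\le G^{|K|}\prod_j\max\{\bar h_{k_j,k_{j+1}-1},\,p\}\le G^{|K|}(\bar H_K+p).$$

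Hence $\mu_K\le G^{|K|}(\bar\mu_K+1)$. Take $N=\bar N_*$. Since $(1-1/N)^{n+1}\ge1/4$, the identity in Lemma 2.1(i) yields $\sum_KN^{-|K|}\bar\mu_K\le8$. Also $\sum_KN^{-|K|}\le e$. For $N'=\lceil11GN\rceil$ we obtain

$$\rho(N')\le\sum_{K\ne\emptyset}(11N)^{-|K|}(\bar\mu_K+1)\le\frac{8+e}{11}<1.$$

So $N_*\le12G\bar N_*$. Lemma 3.1 is symmetric in the two algorithms, and exchanging them gives the other inequality. ∎

Hölder's inequality, applied to the representation of $\psi$ in the proof of Lemma 3.1, gives

$$G\le p^{-1/\gamma}e^{(\gamma-1)\kappa^2/2}\qquad(\gamma\ge1).\tag{3.2}$$

For $\kappa>0$, the choice $\gamma=1+\sqrt{2\log(1/p)}/\kappa$ shows that $G\le\exp\big(\beta\sqrt{2T\log(1/p)}\big)$. In the setting of Theorem 3.2, marginalization can therefore change $N_*$ by a power of $p$ only if $\beta^2T$ is at least of order $\log(1/p)$.

We now show that $G$ has the right size. From here on $q=e^{-2}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We use a standard consequence of Girsanov's theorem.

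(R) For Brownian motion with drift $-1$ started at $x<y$, the law of the path up to the hitting time of $y$, restricted to the event that this time is finite, is $q^{y-x}$ times the corresponding law for drift $+1$.

**Theorem 3.3** *For every $n\ge1$ and $0<\beta\le2$ there is a one-dimensional problem with $n$ levels, horizon $T=n$ and two modes whose constant drifts differ by $\beta$, such that $p\asymp q^n$ and*

$$\bar V_n\le Cn,\qquad \bar N_*\le Cn,\qquad V_n+1\ge cG/n,\qquad N_*\ge cG/n.$$

**Proof.** Take $X(0)=0$, $B_k=[k,\infty)$ for $k\ge1$, $b_1=-1$, $b_2=\beta-1$, zero switching rates, and

$$P(\theta=2)=\varepsilon:=\tfrac12e^{-(2\beta-\beta^2/2)n}.$$

Let $Q_i$ be the law of $X$ in mode $i$. On $\bar{\mathcal G}_k$, the density of $P$ with respect to $Q_1$ is

$$1-\varepsilon+\varepsilon\exp\big(\beta X(S_k)+(\beta-\beta^2/2)S_k\big).$$

It lies in $[1/2,3/2]$, because $X(S_k)\le n$ and $S_k\le n$. By (R), $Q_1(A_l\mid\bar{\mathcal G}_k)\le q^{l-k}$ and $Q_1(A_n)\ge q^n/2$. Therefore

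$$a_k\le\tfrac32q^k,\qquad p\ge q^n/4,\qquad \bar h_{k,l}\le3q^{l-k}.$$

For $|K|=r$ these bounds give

$$a_{k_1-1}\bar H_K\le Cq^{k_1-1}\,3^rq^{\,n+1-k_1-r}=C(3/q)^rq^n.\tag{3.3}$$

Hence $\bar\mu_K\le C(3/q)^r$. It follows that $\bar V_n\le Cn$. By Lemma 2.1(i) we also have $\bar\rho(N)\le Cn/N$ for $N\ge n+1$, so $\bar N_*\le Cn$.

On the other hand,

$$Q_2(A_n)\ge\Phi\big(-(2-\beta)\sqrt n\big)\ge\frac c{\sqrt n}\,e^{-(2-\beta)^2n/2}=\frac{c\,q^n}{2\varepsilon\sqrt n}.$$

Thus $U\ge\mu_0\ge\varepsilon Q_2(A_n)^2/p^2\ge c/(n\varepsilon)$. Taking $\gamma=2/\beta$ in (3.2) gives $G\le2/\varepsilon$, so $U\ge cG/n$. Now apply (2.3) and Lemma 2.1(ii). ∎

In this family $\kappa$ takes every value up to $2\sqrt n$, which is $\sqrt{2\log(1/p)}+o(1)$. At that value the gain is already $p^{-1+o(1)}$, and $G$ never exceeds $1/p$.

## 4 A Cube Root Bound on the Number of Particles

The asymptotic variance involves only the terms $\mu_K$ with $|K|=1$. The next theorem shows how far these control the others, with no mixing assumption.

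**Theorem 4.1** *For every admissible scheme, with $x=(n+1)(U/p)^{1/3}/N$,*

$$\rho(N)\le\frac{(n+1)U}N+e^x-1-x.$$

*Consequently*

$$\frac U{2e}\le N_*\le5(n+1)\max\big\{U,(U/p)^{1/3}\big\}\tag{4.1}$$

*and*

$$\bar N_*\le28(n+1)\max\big\{N_*,(N_*/p)^{1/3}\big\}.\tag{4.2}$$

**Proof.** Let $l$ be the largest element of $K$. In (2.2), bound $a_{k_1-1}$ and all factors of $H_K$ except the last by $1$. This gives

$$\mu_K\le\frac{E[h_{l,n}^2]}{p^2}\le\frac U{a_{l-1}}\le\frac Up.\tag{4.3}$$

For $K=\{k,l\}$ we may instead drop the last factor, which gives $\mu_K\le p^{-2}a_{k-1}E[h_{k,l-1}h_{k,n}]$. Since $E[h_{k,l-1}^2]\le a_{l-1}$, the Cauchy–Schwarz inequality yields

$$\mu_{\{k,l\}}^2\le p^{-4}a_{k-1}^2\,a_{l-1}\,E[h_{k,n}^2]\le\frac{a_{l-1}U}{p^2}.$$

Multiplying by the bound $\mu_{\{k,l\}}\le U/a_{l-1}$ from (4.3) eliminates $a_{l-1}$, and leaves $\mu_{\{k,l\}}^3\le(U/p)^2$.

As $U/p\ge1$, we have proved that $\mu_K\le(U/p)^{|K|/3}$ whenever $|K|\ge2$. Lemma 2.1(i) and $\binom{n+1}r\le(n+1)^r/r!$ now give the bound on $\rho(N)$.

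That bound is less than $1$ when $N\ge4(n+1)\max\{U,(U/p)^{1/3}\}$. Together with Lemma 2.1(ii) this proves (4.1). For (4.2), apply (4.1) to the marginalized algorithm and use $\bar U\le U\le2eN_*$. ∎

## 5 Sharpness and the Possible Exponents

Take $d=1$, $T=4n$, $B_k=[k,\infty)$ for $k\ge1$, and zero switching rates. Positive rates are treated in Remark 5.3. Let $L$ be an integer, and assume

$$L_0\le L\le 2n/3,\qquad 0\le\varepsilon\le q^n,\qquad 0<\delta\le n^{-1}q^{\max\{L,\,n-L\}},\tag{5.1}$$

where $L_0\ge3$ is an absolute constant fixed below. There are four modes.

| Mode | Probability | $X(0)$ | Drift for $x<L$ | Drift for $x\ge L$ |
|---|---|---|---|---|
| 1 | $1-\varepsilon-2\delta$ | $0$ | $-1$ | $-1$ |
| 2 | $\varepsilon$ | $0$ | $+1$ | $+1$ |
| 3 | $\delta$ | $-1$ | $-1$ | $+1$ |
| 4 | $\delta$ | $-1$ | $+6$ | $-6$ |

The idea is the following. Mode 4 is a decoy that passes the first $L$ levels easily and then fails. Mode 3 rarely reaches level $L$, but finishes easily from there. A marginalized particle started at $-1$ has not yet chosen between the two, so it can have descendants of both kinds. The decoys raise the survival fractions up to level $L$, and a descendant of the other kind carries the inflated weight to $B$. The classical algorithm needs two rare initial draws for this to happen. Mode 2 plays a separate role: it handicaps only the classical algorithm.

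**Lemma 5.1** *Assume (5.1), and put $u=\varepsilon q^{-2n}$ and $v=\delta q^{-2(n-L)}$. Then*

$$p\asymp q^n,\qquad U\asymp1+u+v,\qquad \bar U\asymp1+v.$$

*For every admissible scheme and every $N\ge n+1$,*

$$\rho(N)\le\frac{Cn(1+u+v)}N,\qquad \frac{c\,vq^{-L}}{N^2}-1\le\bar\rho(N)\le\frac{Cn(1+v)}N+\frac{Cn^2vq^{-L}}{N^2}.$$

**Proof.** *Step 1: hitting probabilities.* Put

$$s_1(x)=e^{2x},\qquad s_2(x)=1,\qquad s_3(x)=\int_{-\infty}^xe^{-2|y-L|}dy.$$

The functions $s_1$ and $s_3$ are scale functions of modes 1 and 3 that vanish at $-\infty$. For $i\le3$ we have $0\le s_i'/s_i\le2$. Since $X(S_k)\le k$,

$$h_{k,l}\le s_i(k)/s_i(l)\quad\text{on }\{\theta=i\},\qquad i=1,2,3.\tag{5.2}$$

In particular $P(A_k\mid\theta=3)\le q^{\min\{k,L\}}$.

For mode 4, let $\varphi(y)=e^{12y}-1-12y$ for $y\ge0$ and $\varphi(y)=0$ for $y<0$. This function is $C^1$ and piecewise $C^2$, and $\frac12\varphi''-6\varphi'=72$ on $y>0$. Itô's formula gives $E[\varphi(X(S_k)-L)\mid\theta=4]\le72T$. Hence

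$$P(A_k\mid\theta=4)\le Cn\,q^{6(k-L)}\qquad(k>L).$$

For $k\le L$ we use $P(\theta=4)\le q^L\le q^k$. Combining these bounds with (5.1), we obtain

$$a_k\le Cq^k,\qquad a_1\le q+\varepsilon+2\delta\le\tfrac12,\qquad P(A_n,\theta=4)\le Cq^{2n}.\tag{5.3}$$

In mode 2 the time $T_n$ has mean $n$, so $P(A_n\mid\theta=2)\ge3/4$. By (R), $P(A_n\mid\theta=1)\ge3q^n/4$. Thus $p\asymp q^n$, and $\mu_0\ge\varepsilon(3/4)^2/p^2\ge cu$.

*Step 2: upper bounds for the classical algorithm.* Let $|K|=r$ and $\sigma_i=s_i(0)/s_i(n)$. We have $s_i(k)/s_i(k-1)\le1/q$. So on $\{\theta=i\}$, $i\le3$, (5.2) and (5.3) give

$$a_{k_1-1}H_K\le Cq^{k_1-1}q^{-(r-1)}\frac{s_i(k_1)}{s_i(n)}\le Cq^{-r}\sigma_i.$$

Mode $i$ therefore contributes at most $Cq^{-r}P(\theta=i)\sigma_i^2/p^2$ to $\mu_K$. Now $\sigma_1=q^n$, $\sigma_2=1$ and $\sigma_3\le q^L$. So the three contributions are at most $Cq^{-r}$, $Cq^{-r}u$ and $Cq^{-r}v$. By (5.3), mode 4 contributes at most $C$. Hence

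$$\mu_K\le Cq^{-r}(1+u+v).$$

This bounds $U$, and by Lemma 2.1(i) it bounds $\rho(N)$.

*Step 3: upper bounds for the marginalized algorithm.* Let $F=\{X(0)=-1\}$, an event in $\bar{\mathcal G}_0$. On $F^c\cap A_k$, the odds of mode 2 against mode 1 given $\bar{\mathcal G}_k$ equal

$$\frac{\varepsilon e^{2k}}{1-\varepsilon-2\delta}\le2q^{n-k}.$$

Thus $\bar h_{k,l}\le q^{l-k}+2q^{n-k}\le3q^{l-k}$ on $F^c$. As in (3.3), the event $F^c$ contributes at most $C(3/q)^r$ to $\bar\mu_K$.

The contribution of $F$ is at most $P(F\cap A_n)/p^2\le C(1+vq^{-L})$. For $K=\{k\}$ there is a better bound. Jensen's inequality gives $E[I_F\bar h_{k,n}^2]\le E[I_Fh_{k,n}^2]$, so by Step 2 the contribution of $F$ is then at most $C(1+v)$. Therefore

$$\bar\mu_k\le C(1+v),\qquad \bar\mu_K\le C\big((3/q)^r+vq^{-L}\big)\quad(r\ge2).$$

This bounds $\bar U$, and Lemma 2.1(i) gives the upper bound on $\bar\rho(N)$.

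*Step 4: an observable event that singles out mode 3.* Let

$$J=F\cap\{T_1\le1,\ L/2\le T_L\le2L\}\in\bar{\mathcal G}_L.$$

For Brownian motion with drift $+1$ started at $-1$, the event $\{T_1\le1\}$ has a fixed positive probability, and $T_L/L\to1$ in probability. By (R) we can therefore fix $L_0$ so that $P(J\mid\theta=3)\asymp q^L$ for all $L\ge L_0$.

In mode 4, the event $J$ forces $-1+3L+W(L/2)\le L$. This has probability at most $e^{-(2L-1)^2/L}\le e^4q^{2L}$.

In mode 3, the process goes from $L$ to $L+1$ within unit time with a fixed positive probability. From there, with probability at least $1/2-q$, it stays above $L$ and reaches $n$ within time $2n$. As $2L+1+2n\le T$, we conclude that

$$P(J)\le C\delta q^L,\qquad P(J\cap A_n)\ge c\,\delta q^L.\tag{5.4}$$

*Step 5: lower bounds.* By the Cauchy–Schwarz inequality and (5.4),

$$p^2\bar\mu_0\ge P(F\cap A_n)^2/P(F)\ge c\,\delta q^{2L}.$$

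So $U\ge\bar U\ge cv$. With Step 1, this completes the estimates of $U$ and $\bar U$.

On $J$, the odds of mode 4 against mode 3 at time $T_1$ are $\exp(14-35T_1/2)\ge e^{-4}$. In mode 4 the passage from $1$ to $L-1$ takes mean time $(L-2)/6$, so it takes at most $T-1$ with probability at least $1/2$. Hence $\bar h_{1,L-1}\ge c$ on $J$. By the Cauchy–Schwarz inequality and (5.4) again,

$$p^2\bar\mu_{\{1,L\}}=E[\bar h_{1,L-1}\bar h_{L,n}^2]\ge c\,E[I_J\bar h_{L,n}^2]\ge c\,\frac{P(J\cap A_n)^2}{P(J)}\ge c\,\delta q^L.$$

Thus $\bar\mu_{\{1,L\}}\ge c\,vq^{-L}$. Since $a_1\le1/2$, Lemma 2.1(iii) gives the lower bound on $\bar\rho(N)$. ∎

Along a sequence of problems with $p\to0$, we say that a quantity has *exponent* $\alpha$ if it equals $p^{-\alpha+o(1)}$.

**Theorem 5.2** *Fix an admissible scheme. There is a sequence of problems with $p\to0$ and $n=p^{-o(1)}$, along which $N_*$, $\bar V_n$ and $\bar N_*$ have exponents $\alpha$, $\omega$ and $\bar\alpha$ respectively, if and only if*

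$$0\le\omega\le\alpha\le1,\qquad \omega\le\bar\alpha\le\max\Big\{\omega,\frac{1+\omega}3\Big\}.\tag{5.5}$$

*Every such triple occurs with $d=1$, $m=4$, drifts bounded by $6$, and $n\asymp T\asymp\log(1/p)$. In particular, the possible pairs $(\alpha,\bar\alpha)$ are exactly those in (1.4).*

**Proof.** Suppose that the sequence exists. By (2.3), $\bar U$ has exponent $\omega\ge0$. The inequalities $\bar U\le U\le2eN_*$ give $\omega\le\alpha$. From $U\le1/p$ and (4.1) we get $\alpha\le1$. The bounds on $\bar\alpha$ follow from (4.1) for the marginalized algorithm.

Conversely, assume (5.5). Put $\ell=0$ if $\bar\alpha=\omega$, and $\ell=2\bar\alpha-\omega$ otherwise. In the latter case $\omega<1/2$ and $0<\ell\le(2-\omega)/3\le1-\omega$. In both cases

$$0\le\ell\le\tfrac23,\qquad 2(1-\ell)-\omega\ge\max\{\ell,1-\ell\}.\tag{5.6}$$

For large $n$ choose

$$L=\max\{L_0,\lfloor\ell n\rfloor\},\qquad \varepsilon=q^{(2-\alpha)n},\qquad \delta=n^{-1}q^{\max\{2(n-L)-\omega n,\ L,\ n-L\}}.$$

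Then (5.1) holds. The quantities $u$ and $q^{-L}$ have exponents $\alpha$ and $\ell$, and by (5.6) $v$ has exponent $\omega$.

By Lemma 5.1, Lemma 2.1(ii) and (2.3), the quantities $N_*$, $\bar V_n$ and $\bar N_*$ agree, up to factors of order at most $n$, with

$$1+u+v,\qquad 1+v,\qquad 1+v+(vq^{-L})^{1/2}$$

respectively. Their exponents are $\alpha$, $\omega$ and $\max\{\omega,(\omega+\ell)/2\}=\bar\alpha$.

Finally, (5.5) implies (1.4), and every pair in (1.4) satisfies (5.5) with $\omega=\min\{\alpha,\bar\alpha\}$. ∎

**Remark 5.3** For large $n$, Theorem 3.3 and Lemma 5.1 remain true with arbitrary constant switching rates $0<\lambda_{ij}\le q^{3n}$, $i\ne j$. So the examples can be made irreducible.

Indeed, the new law $P'$ on $[0,T]$ is within total variation distance $\tau\le Cnq^{3n}$ of $P$. For an event $A$ and a $\sigma$-field $\mathcal G$, let $f=P(A\mid\mathcal G)$, $f'=P'(A\mid\mathcal G)$ and $g=\operatorname{sign}(f-f')$. Then

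$$E|f-f'|=E[g(I_A-f')]-E'[g(I_A-f')]\le2\tau.$$

Thus each $p^2\mu_K$ and $p^2\bar\mu_K$ changes by at most $Cn\tau=o(p^2)$, and each $a_k$ changes by $o(p)$. Uniformly in $K$, the new value of $\mu_K$ is $(1+o(1))\mu_K+o(1)$, and likewise for $\bar\mu_K$. All the stated estimates persist; note that the lower bound on $\bar\rho$ is trivial when $vq^{-L}\le1$.

## 6 Conclusion

The inequality $\bar V_n\le V_n$ is compatible with a very large gain and with a large loss. The two extreme cases are as follows.

**Example 6.1** (i) Take $\beta=2$ in Theorem 3.3. The drifts are $\pm1$, and the filter is a function of the current position, a classical fact (compare [13]). Here $Q_2(A_n)\ge1/2$ and $\varepsilon\asymp p$, so $N_*\ge c/p$, while $\bar N_*\le C\log(1/p)$. Classical splitting is no better than crude Monte Carlo, and marginalized splitting needs only logarithmically many particles.

(ii) In Lemma 5.1 take $n$ large and divisible by $3$, $L=2n/3$, $\varepsilon=0$ and $\delta=q^L/n$. Only three modes occur, $v=1/n$, and $\bar V_n\le V_n\le C\log(1/p)$. For every admissible scheme and every $N\ge n+1$,

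$$\rho(N)\le\frac{C\log(1/p)}N,\qquad 1+\bar\rho(N)\ge\frac{c\,p^{-2/3}}{N^2\log(1/p)}.$$

Hence $N_*\le C\log(1/p)$, whereas $\bar N_*=p^{-1/3+o(1)}$.

Averaging does not repair this. If the mean of $M$ independent marginalized runs with $N\ge n+1$ particles has variance at most $p^2$, then $2M\ge1+\bar\rho(N)$. Therefore $MN\ge c\,p^{-1/3}/\sqrt{\log(1/p)}$.

Our results concern mean square error, and we make no claim about the error of a typical run. We have not treated adaptive levels or time discretization, and we have not optimized the logarithmic factors.

## References

[1] J. J. Bon and A. Lee, Knots and variance ordering of sequential Monte Carlo algorithms, arXiv:2510.01901.

[2] F. Cérou, P. Del Moral and A. Guyader, A nonasymptotic theorem for unnormalized Feynman–Kac particle models, *Ann. Inst. H. Poincaré Probab. Statist.* 47 (2011), 629–649.

[3] F. Cérou, P. Del Moral, F. Le Gland and P. Lezaud, Genetic genealogical models in rare event analysis, *ALEA* 1 (2006), 181–203.

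[4] F. Cérou, S. Martel and M. Rousset, Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics, arXiv:2212.04750.

[5] N. Chopin, Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference, *Ann. Statist.* 32 (2004), 2385–2411.

[6] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster and A. Krishnamurthy, Reject, resample, repeat: understanding parallel reasoning in language model inference, arXiv:2603.07887.

[7] A. Goswami and F. Le Gland, Marginalization for rare event simulation in switching diffusions, arXiv:1412.5752.

[8] J. Krystul, F. Le Gland and P. Lezaud, Sampling per mode for rare event simulation in switching diffusions, *Stochastic Process. Appl.* 122 (2012), 2639–2667.

[9] J. Kuelbs and W. V. Li, Some shift inequalities for Gaussian measures, in *High Dimensional Probability*, Birkhäuser, 1998.

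[10] A. Lee and N. Whiteley, Variance estimation in the particle filter, *Biometrika* 105 (2018), 609–625.

[11] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed., Springer, 2001.

[12] C. P. Robert and G. O. Roberts, Rao-Blackwellization in the MCMC era, arXiv:2101.01011.

[13] L. C. G. Rogers and J. W. Pitman, Markov functions, *Ann. Probab.* 9 (1981), 573–582.

[14] A. Smith and A. Thakurta, Fully adaptive composition for Gaussian differential privacy, arXiv:2210.17520.
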